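# An Approximation Scheme for Image Restoration with Robust Priors of Higher Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated linear metric is a robust way of pricing label differences, but it charges for every slope. Truncating second differences instead leaves all planes free. The best known model of this kind is the *weak plate* of Blake and Zisserman, for which we know of no earlier constant factor approximation.

We study truncated penalties of any fixed order and of uniform strength on the $n\times n$ pixel grid. Suppose the assignment cost of each pixel is unimodal, as in image restoration. We then find in polynomial time a labeling within a factor $1+\epsilon$ of the optimum, up to an additive term caused by the quantization of the labels. For the weak plate with real labels in an interval, weighted least squares data, and polynomially bounded integer parameters, the additive term disappears and we obtain a polynomial time approximation scheme. Unimodality cannot simply be dropped: with arbitrary assignment costs, the weak plate is NP-hard to approximate within $n^{1-\epsilon}$.

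## 1 Introduction

Many problems in vision ask for a labeling of pixels that fits observed data and is smooth away from object boundaries. Gupta and Tardos [12] argued that the smoothness penalty should tolerate gradual change and should be *robust*, that is, bounded across a boundary. They gave a 4-approximation for the truncated linear metric. One of their reasons for tolerating gradual change was the presence of sloping objects. However, any metric on the labels charges a sloping plane in proportion to its area. To make slopes free, the penalty must look at three or more pixels at once. This paper asks what can be guaranteed for such penalties.

**The Labeling Problem of Order $k$.** Let $P$ be the $n\times n$ grid of pixels and let $L=\{0,\dots,l\}$. Fix integers $k,q\ge1$ and a constant $K\geq 1$, and assume $n>k$. For $\alpha=(\alpha_1,\alpha_2)$, let $D^\alpha=D_x^{\alpha_1}D_y^{\alpha_2}$ be the forward difference of order $|\alpha|=\alpha_1+\alpha_2$. Its *stencil* at $p$ is the rectangle of pixels on which $D^\alpha f(p)$ depends.

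A *window* is a $(k+1)\times(k+1)$ square of pixels. The *roughness* $r(f,S)$ of $f$ on a window $S$ is the largest $|D^\alpha f(p)|$ with $|\alpha|=k$ and stencil inside $S$. Given $M,\lambda>0$, put
$$\Psi(t)=\min\{M,\lambda |t|^q\}.$$
The cost of a labeling $f:P\to L$ is
$$Q(f)=\sum_{p\in P}c(p,f(p))+\sum_S\theta_S(f).$$

- The *assignment costs* $c(p,i)$ are non-negative. They are *unimodal* if $c(p,j)\le\max\{c(p,i),c(p,i')\}$ whenever $i\le j\le i'$.
- The *separation cost* $\theta_S$ is any function of the labels in $S$ such that $K^{-1}\Psi(r(f,S))\le\theta_S(f)\le K\Psi(r(f,S))$.

All costs are rational and can be evaluated in polynomial time. We write $f^*$ for an optimal labeling. The case $k=q=1$ includes the truncated linear metric on the grid with unit edge weights. Unimodal costs cover Gaussian and Laplace noise, truncated data terms, and missing pixels.

**Labeling with the Weak Plate.** Our main example has $k=q=2$. The total separation cost of the weak plate [3] is
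$$\sum_{p}\min\Big\{M,\ \lambda\big((D_x^2f(p))^2+2(D_xD_yf(p))^2+(D_y^2f(p))^2\big)\Big\},\tag{1.1}$$
where differences that leave the grid are read as zero. To write this as a sum over windows, take the term of $p$ and pass $\Psi(D^\alpha f(p))/12$ to each window containing the stencil, for each of the three $\alpha$. There are at most ten such shares. Give the remainder to one window containing all the stencils at $p$. The resulting costs $\theta_S$ satisfy our condition with $K=37$.

**Previous Results.** Penalties of order one are well studied, on arbitrary graphs and with arbitrary assignment costs. Convex penalties can be minimized exactly [13], and general metrics were treated by Boykov, Veksler and Zabih [4] and by Kleinberg and Tardos [16]. Chekuri, Khanna, Naor and Zosin [7] improved the factor 4 of [12] to $2+\sqrt2$, and obtained $O(\sqrt M)$ for the truncated quadratic $\min\{M,(i-j)^2\}$. Kumar, Veksler and Torr [19] matched these bounds by local search.

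For $k\ge2$, the one-dimensional least squares problem is solved by dynamic programming [20]. The methods used on images include graduated non-convexity [3], annealing [11], graph cut fusion moves [21], and splitting methods for related piecewise affine models [14]. These come without a bound on the approximation ratio.

**Our Results.** For unimodal assignment costs and every fixed order, we give a deterministic algorithm that runs in time $(nl)^{O(1/\epsilon)}$ and returns a labeling with
$$Q(f)\le(1+\epsilon)Q(f^*)+\epsilon n^2\Psi(1)$$
(Theorem 3.7). The exponent does not depend on $M$ or $\lambda$. The last term pays for rounding to integer labels, and it vanishes as the labels are refined. We deduce a polynomial time approximation scheme for the real-valued weak plate with polynomially bounded parameters, with missing data allowed (Corollary 3.8). The constants are large, and we make no claim of practicality.

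The two applications discussed in [12] behave differently at order two. In visual correspondence the assignment costs need not be unimodal. We show that with arbitrary assignment costs the weak plate is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 4.1).

The algorithm cuts the image recursively into overlapping halves. The two halves share only a *sketch* of $O(\epsilon^{-1}\log(nl))$ bits, which pulls each of them weakly towards a piecewise polynomial on the overlap. Two labelings that respect the same sketch can be blended cheaply, even when their discontinuities are in different places. The blend lies between the two labelings, and this is the only use of unimodality.

Several ingredients have earlier sources. Dynamic programming over a dissection chosen by averaging follows Baker [2] and Arora [1]. Charging to the gaps between consecutive crossings of a line resembles the patching of Kisfaludi-Bak, Nederlof and Węgrzycki [15]. Coding a function by successive Taylor polynomials goes back to Kolmogorov and Tikhomirov [17]. Lemmas 3.2 and 3.3 are discrete forms of the Poincaré inequalities for functions with jumps of De Giorgi, Carriero and Leaci [10] and Carriero, Leaci and Tomarelli [6]; exceptional sets of small perimeter appear in [5]. Blending in the cheapest of several layers is De Giorgi's slicing argument (see [9]). We prove all the versions that we need.

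## 2 Overlapping partitions and polynomial sketches

Dividing all costs by $\lambda$, we assume $\lambda=1$. For a set $X$ of pixels and an integer $\delta\ge1$, let
$$E(f,X)=\sum_{S\subseteq X}\Psi(r(f,S)),\qquad \pi_\delta(t)=\min\Big\{\frac M\delta,\ \frac{|t|^q}{\delta^{kq}}\Big\}.$$
Both $\Psi$ and $\pi_\delta$ satisfy
$$\pi(s+t)\le2^q(\pi(s)+\pi(t)),\tag{2.1}$$
and $\pi_\delta$ is non-increasing in $\delta$. A window is *broken* for $f$ if $r(f,S)^q>M$.

We use an integer $m$ that depends only on $k,q,K$ and is fixed in Theorem 3.5. We also use an accuracy parameter $\gamma>0$, assumed small in terms of $k,q,K,m$. The letter $C$ denotes constants that depend only on $k,q,K,m$, and never on $\gamma$.

A *box* is a rectangle of pixels. Let $H=H(R)$ be the longer side of the box $R$, and put
$$\delta=\delta(R)=\lceil\gamma H/\log_2n\rceil+10k.$$
If $H\le1/\gamma$, then $R$ is a *leaf*. Otherwise $m\delta\le H/100$, and we cut $R$. We describe the cut when $R$ has $H$ rows; the other case is symmetric.

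A *strip* $Z$ consists of $m\delta$ consecutive rows of $R$, with at least $H/3$ rows above it and at least $H/3$ below. The child $R^+$ consists of $Z$ and the rows above it, and the child $R^-$ of $Z$ and the rows below it. We start from the box $P$.

The two horizontal lines that bound $Z$ are its *rims*. The strip of an ancestor *crosses* $R$ if it contains some but not all pixels of $R$, or equivalently if one of its rims passes through $R$. A strip of $R$ is *admissible* if both its rims are at distance at least $H/10^4$ from every parallel rim of an ancestor that passes through $R$. Only admissible strips will be used.

**Fact 2.1** *(a) The sides of a box differ by a factor of at most 3. Two successive cuts multiply $H$ by at most $2/3$. (b) At most 92 strips of ancestors cross any box. (c) A box that is not a leaf has at least $H/4$ admissible strips.*

**Proof:** A cut replaces the longer side by one of length between $H/3$ and $2H/3$, which gives (a).

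For (b), let $R_1\supset R_2\supset\cdots$ be the ancestors whose strips are horizontal and cross $R$. A rim of $R_1$ passes through $R$, and hence through every $R_i$ with $i\ge2$. A rim of $R_i$ also passes through $R$, so admissibility gives $H(R_i)\le10^4H(R)$. Since $(3/2)^{23}>10^4$, at most 45 ancestors satisfy this. So there are at most 46 crossing strips in each direction.

For (c), there are at least $H/3-m\delta-1$ strips. Each of at most 92 parallel rims rules out at most $2(2H/10^4+1)$ of them. As $H>1/\gamma$ is large, at least $H/4$ remain. ■

By (a), along any descending chain of non-leaf boxes, and for any $h>0$,
$$\sum_{R:\,H(R)\ge h}\frac1{H(R)}\le\frac6h,\qquad\sum_R\frac{\delta(R)}{H(R)}\le C\gamma.\tag{2.2}$$

Next we approximate a labeling $f$ on a strip. A *link* of *length* $g$ is a pair $(S,S')$ of broken windows such that $S'$ is $S$ moved $g$ steps to the right or upwards, and no translate between them is broken. A link lies in a set if both its windows do. The *base* $Z_0$ of a strip $Z$ consists of its bottom $k+1$ rows. Let $g(f,Z_0)$ be the total length of those links in $Z_0$ whose length is at most $\gamma H$.

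**Lemma 2.2** *For each strip $Z$ we can list, in time $(nl)^{O(1/\gamma)}$, a family of functions on $Z$, called sketches, such that for every labeling $f$ some sketch $\sigma$ satisfies*
$$\sum_{p\in Z}\pi_\delta(f(p)-\sigma(p))\le C\big(E(f,Z)+|Z|\Psi(1)+\delta E(f,Z_0)+Mg(f,Z_0)\big).$$

**Proof:** Let the bottom row of $Z$ be $y=0$. Divide $Z$ into *cells* of $\delta$ columns each, where the last cell also takes the leftover columns. There are at most $\gamma^{-1}\log_2n$ cells. Let $x_i$ be the first column of cell $i$.

The *jet* of a function $h$ at cell $i$ is the vector $u$ with entries $u_\alpha=\delta^{|\alpha|}D^\alpha h(x_i,0)$ for $|\alpha|<k$. Each vector $u$ is the jet of exactly one polynomial of total degree less than $k$, namely
$$\sum_{|\alpha|<k}u_\alpha\,\delta^{-|\alpha|}\binom{x-x_i}{\alpha_1}\binom y{\alpha_2}.$$
This polynomial is bounded by $C\|u\|_\infty$ on the cell. Its jet at cell $i+1$ is $Tu$, for a linear map $T$ of norm at most $C$.

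*The family.* Choose at most $1/\gamma+2$ disjoint runs of consecutive cells. For each cell $i$ in a run, choose an integer $t_i\ge0$ and a vector $\hat u_i$ whose entries are multiples of $2^{t_i}$. At the first cell of a run, $2^{t_i}$ and $\|\hat u_i\|_\infty$ must be at most $3(2n)^kl$. Within a run we require
$$|t_{i+1}-t_i|\le1,\qquad\|\hat u_{i+1}-T\hat u_i\|_\infty\le C_02^{t_i},\tag{2.3}$$
for a suitable constant $C_0$. The sketch is the polynomial with jet $\hat u_i$ on cell $i$, and is zero outside the runs. The first cell of a run has $(nl)^{O(1)}$ choices and every other cell has $O(1)$. This gives the bound on the family.

*Lost cells.* Now fix $f$. Whatever the sketch, a column contributes at most $m\delta\cdot M/\delta=mM$ to the sum. Call a cell *lost* if it meets a broken window of $Z_0$, or lies between the two windows of a link in $Z_0$ of length at most $\gamma H$. The lost cells contribute at most $C(\delta E(f,Z_0)+Mg(f,Z_0))$. Every other cell lies within a longer link, or before all broken windows of $Z_0$, or after all of them. These cells therefore form at most $1/\gamma+2$ runs.

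*Coding a run.* For a cell $i$ of a run, let $u_i$ be the jet of $f$, let $P_i$ be its polynomial, and let
$$\eta_i=\delta^{k-1}\sum r(f,S),$$
where the sum is over the windows of $Z_0$ that meet the cell. There are $O(\delta)$ such windows and none is broken. By Hölder's inequality, summing over all runs,
$$\sum_i(\eta_i/\delta^k)^q\le C\,E(f,Z_0)/\delta.\tag{2.4}$$

We use the discrete Taylor bound: if a sequence $h$ and its first $j-1$ differences vanish at $0$, then $|h(x)|\le x^{j-1}\sum_{z=0}^{x-j}|D^jh(z)|$. Apply it along the bottom row to $D^\alpha(f-P_i)$, with $j=k-|\alpha|$. Since differences of order $k$ annihilate $P_i$, we get
$$\delta^{|\alpha|}\,|D^\alpha(f-P_i)(x,0)|\le C\eta_i\qquad(|\alpha|<k).\tag{2.5}$$
This holds whenever the stencil lies in $Z$ and $x$ is a column of cell $i$ or equals $x_{i+1}$. In particular $\|u_{i+1}-Tu_i\|_\infty\le C\eta_i$.

Let $t_i$ be the least non-negative integer with $2^{t_i}\ge2^{-|i-j|}\eta_j$ for all cells $j$ of the run. Round each entry of $u_i$ down to a multiple of $2^{t_i}$ to get $\hat u_i$. Then (2.3) and the bounds at the first cell hold, so we have defined a sketch $\sigma$.

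*The error on the runs.* Columns that meet a broken window of $Z$ contribute at most $CE(f,Z)$ in total. Take any other column $x$ of cell $i$. Expanding $f-P_i$ upwards from $(x,0)$ and using (2.5), we find
$$|f(x,y)-\sigma(x,y)|\le C\Big(1+\max_j2^{-|i-j|}\eta_j+\delta^{k-1}\sum_z|D_y^kf(x,z)|\Big),$$
where the last sum is over stencils in $Z$. By (2.1) and Hölder's inequality, the column contributes at most
$$C\Big(\delta\Psi(1)+\delta\sum_j2^{-|i-j|}(\eta_j/\delta^k)^q+\sum_z|D_y^kf(x,z)|^q\Big).$$
Sum this over the columns, of which each cell has fewer than $2\delta$. The first term gives $C|Z|\Psi(1)$, the second gives $C\delta E(f,Z_0)$ by (2.4), and the third gives $CE(f,Z)$. ■

## 3 The dynamic programming algorithm

We add $\Psi(1)$ to every assignment cost. Until the end of the proof of Theorem 3.7 we may thus assume
$$c(p,i)\ge\Psi(1).\tag{3.1}$$

A *subproblem* is a box together with the strips of its ancestors and one sketch for each of these strips. We denote it by the same letter $R$ as its box. Put $A=2^q+1$. A pixel or window of $R$ that lies inside exactly $j$ strips of ancestors has *weight* $w_R=A^j$. By Fact 2.1(b), the largest and smallest weights in $R$ satisfy
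$$w_{\max}\le A^{92}w_{\min}.\tag{3.2}$$

Each pixel is also pulled towards the most recent sketch that covers it. If the last strip containing $p$ has parameter $\delta'$ and sketch $\sigma'$, let $\rho_R(p,i)=\pi_{\delta'}(i-\sigma'(p))$. If no strip contains $p$, let $\rho_R(p,i)=0$. Since $\delta'\ge\delta=\delta(R)$, for all real $i,j$ we have
$$\rho_R(p,i)\le2^q\big(\rho_R(p,j)+\pi_\delta(i-j)\big).\tag{3.3}$$
The objective of the subproblem is
$$F_R(f)=\sum_{p\in R}w_R(p)\big(c(p,f(p))+\rho_R(p,f(p))\big)+\sum_{S\subseteq R}w_R(S)\,\theta_S(f).$$
At the root, $F_P=Q$.

Cutting $R$ with a strip $Z$ and a sketch $\sigma$ replaces the old pull on $Z$ by a new one. For this we charge
$$\mathrm{toll}(Z,\sigma)=2^q\sum_{p\in Z}w_R(p)\,\rho_R(p,\sigma(p)).$$
Forgetting the old pull is what keeps the number of subproblems polynomial. The algorithm computes a value $V(R)$ and a labeling for each subproblem, and stores the results.

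**Algorithm Solve($R$):**

> **if** $R$ is a leaf **then** minimize $F_R$ exactly, and let $V(R)$ be the minimum
> **else**
>   let $V(R)$ be the minimum of $\mathrm{toll}(Z,\sigma)+V(R^+)+V(R^-)$ over all admissible strips $Z$ and their sketches $\sigma$
>   join the labelings of the two children that attain this minimum.

Joining takes polynomial time and is described in subsection 3.1. In subsection 3.2 we compare $V(P)$ with the optimum.

**Lemma 3.1** *The algorithm can be implemented with $(nl)^{O(1/\gamma)}$ arithmetic operations.*

**Proof:** The strip of an ancestor either misses $R$, crosses $R$, or contains $R$. Record the box, the crossing strips, the last containing strip, the order and sketches of these at most 93 strips, and the number of containing strips. This record determines $F_R$, the admissible strips, the tolls, and the records of the children. By Lemma 2.2 there are $(nl)^{O(1/\gamma)}$ records, and as many choices at each. A leaf is solved row by row, remembering the labels of the last $k$ rows. ■

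### 3.1 Joining two labelings

The constants $C$ in this subsection do not depend on $m$. For a set $B$ of pixels, let $\partial B$ be the set of edges of the infinite grid with exactly one end in $B$. For an edge $e$, let $|\Delta_ev|$ be the absolute difference of $v$ across $e$. All constructions below take polynomial time.

**Lemma 3.2** *Let $X$ be a rectangle with sides between $\delta/2$ and $\delta$, let $v:X\to\mathbb R$, and let $J$ be a set of edges of $X$. We can find $a\in\mathbb R$ and $B\subseteq X$ with $|\partial B|\le C|J|$ and*
$$\sum_{p\in X\setminus B}|v(p)-a|^q\le C\delta^q\sum_{e\notin J}|\Delta_ev|^q,$$
*where $e$ ranges over edges of $X$.*

**Proof:** Suppose that $X'\subseteq X$ has at most half the pixels, and that $b$ edges of $X$ leave it. Then $X'$ meets at most $8b$ rows and columns in total. This is clear if $b\ge\delta/4$. Otherwise, the rows and columns containing none of the $b$ edges form a connected set with more than half the pixels, and so they all miss $X'$. Consequently $|X'|\le8b\delta$ and $|\partial X'|\le17b$.

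Let $a$ be a median of $v$. For $t\ge0$ let $X_t=\{v>a+t\}$, and let $b(t)$ count the edges of $X$ outside $J$ that leave $X_t$. Let $t^*$ be the least $t\geq 0$ with $b(t)\le|J|$. Then $|\partial X_{t^*}|\le34|J|$, while $|X_t|\le16\delta\,b(t)$ for $t<t^*$. With $u=\min\{\max\{v-a,0\},t^*\}$, we get
$$\sum_pu(p)^q=\int_0^{t^*}qt^{q-1}|X_t|\,dt\le16\delta\sum_{e\notin J}|\Delta_e(u^q)|\le C\delta\Big(\sum_pu(p)^q\Big)^{1-1/q}\Big(\sum_{e\notin J}|\Delta_ev|^q\Big)^{1/q}.$$
The last step is Hölder's inequality. Outside $X_{t^*}$, the function $u$ is the positive part of $v-a$, so this part satisfies the required bound. Treat the negative part in the same way, and let $B$ be the union of the two exceptional sets. ■

The next lemma says that a function with small pull and small separation cost has small differences of every order, outside a set that is cheap to cut out. For a square $U$, let $U_\alpha$ be the set of pixels at which the stencil of $D^\alpha$ lies in $U$.

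**Lemma 3.3** *Let $U$ be a $\delta\times\delta$ square with $\delta\ge10k$. Let $h:U\to\mathbb R$ and $\Gamma=E(h,U)+\sum_{p\in U}\pi_\delta(h(p))$. We can find $B\subseteq U$ with $M|\partial B|\le C\Gamma$ and*
$$\sum_{p\in U_\alpha\setminus B}|D^\alpha h(p)|^q\le C\delta^{(k-|\alpha|)q}\,\Gamma\qquad\text{for all }|\alpha|\le k.$$

**Proof:** For $j=k,k-1,\dots,0$ we construct increasing sets $B_j\subseteq U$ and polynomials $P_j$ of degree less than $k$, such that $M|\partial B_j|\le C\Gamma$ and
$$\sum_{p\in U_\alpha\setminus B_j}|D^\alpha(h-P_j)(p)|^q\le C\delta^{(k-j)q}\,\Gamma\qquad\text{for }|\alpha|=j.\tag{3.4}$$
We start with $P_k=0$, and let $B_k$ be the union of the windows of $U$ that are broken for $h$.

Given $B_j$ and $P_j$, consider each $\alpha$ with $|\alpha|=j-1$. On $U_\alpha$, let $v$ equal $D^\alpha(h-P_j)$ outside $B_j$ and zero on $B_j$. Let $J$ consist of the edges of $U_\alpha$ in $\partial B_j$. Across any other edge, the difference of $v$ is either zero or one of the differences in (3.4). Lemma 3.2 gives a number $a_\alpha$ and an exceptional set. Add all these sets to $B_j$ to form $B_{j-1}$, and put
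$$P_{j-1}=P_j+\sum_{|\alpha|=j-1}a_\alpha\binom x{\alpha_1}\binom y{\alpha_2}.$$
Then (3.4) holds for $j-1$. Since $P_0-P_j$ has degree less than $j$, every inequality (3.4) remains true with $P_0,B_0$ in place of $P_j,B_j$.

It remains to bound $P_0$. Let $\beta>0$ be a small constant. If $\Gamma\ge\beta M\delta$, the lemma holds with $B=U$. So assume $\Gamma<\beta M\delta$. Then $|B_0|\le\delta|\partial B_0|\le C\beta\delta^2$. Moreover, at most $\beta\delta^2$ pixels have $|h|^q/\delta^{kq}>M/\delta$. Let $U'$ consist of the pixels of neither kind. By (3.4) with $j=0$,
$$\sum_{p\in U'}|P_0(p)|^q\le C\delta^{kq}\,\Gamma.$$

Put $s=\lfloor\delta/k\rfloor$. The square $U$ contains $s^2$ disjoint $k\times k$ subgrids of spacing $s$. If $\beta$ is small enough, at least half of them lie in $U'$. On one of these, $|P_0|^q\le C\delta^{kq-2}\Gamma$ at every point. Lagrange interpolation from this subgrid gives
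$$|D^\alpha P_0|^q\le C\delta^{(k-|\alpha|)q-2}\,\Gamma$$
throughout $U_\alpha$. Together with (3.4), this proves the lemma with $B=B_0$. ■

**Lemma 3.4** *Let $Y$ be a rectangle with $\delta\ge10k$ rows and at least $\delta$ columns, and let $h:Y\to\mathbb R$. We can find $\varphi:Y\to[0,1]$, equal to 1 on the top $k$ rows and to 0 on the bottom $k$ rows, with*
$$E(\varphi h,Y)\le C\Gamma,\qquad\text{where }\ \Gamma=E(h,Y)+\sum_{p\in Y}\pi_\delta(h(p)).$$

**Proof:** Cover $Y$ by $\delta\times\delta$ squares inside $Y$, so that every window lies in some square and every pixel in at most four. Apply Lemma 3.3 to each square, and let $B$ be the union of the resulting sets. Then $M|\partial B|\le C\Gamma$.

Fix a piecewise polynomial $\chi:\mathbb R\to[0,1]$ with $k$ continuous derivatives, equal to 0 up to $1/3$ and to 1 from $2/3$ on. Number the rows $y=1,\dots,\delta$. Outside $B$, let $\varphi=\chi(y/\delta)$. On $B$, let $\varphi$ be 1 if $y>\delta/2$ and 0 otherwise.

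Suppose a window $S$ misses $B$. Differences of order $j$ of $\chi(y/\delta)$ are $O(\delta^{-j})$, so the product rule gives
$$r(\varphi h,S)^q\le C\sum_{|\alpha|\le k}\ \sum_p\delta^{-(k-|\alpha|)q}\,|D^\alpha h(p)|^q,$$
where the inner sum is over stencils in $S$. By Lemma 3.3, these windows contribute at most $C\Gamma$.

If $S$ lies inside $B$ and on one side of the line $y=\delta/2$, then $\varphi h$ equals $h$ or $0$ on $S$. These windows contribute at most $E(h,Y)$.

Any other window either contains an edge of $\partial B$, or lies in $B$ and straddles the middle line. As $B$ meets at most $|\partial B|$ columns, there are at most $C|\partial B|$ such windows. Each costs at most $M$. ■

**Theorem 3.5** *Suppose the assignment costs are unimodal, and $m$ is a sufficiently large constant. Let $R$ be cut by $Z$ and $\sigma$, and let $f^+,f^-$ be any labelings of the children. We can find a labeling $f$ of $R$ with*
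$$F_R(f)\le\mathrm{toll}(Z,\sigma)+F_{R^+}(f^+)+F_{R^-}(f^-).$$
*Consequently, the labeling returned by the algorithm has cost at most $V(P)$.*

**Proof:** For $X\subseteq Z$, let
$$\Sigma(X)=\sum_\pm\Big(E(f^\pm,X)+\sum_{p\in X}\big(c(p,f^\pm(p))+\pi_\delta(f^\pm(p)-\sigma(p))\big)\Big).$$
Divide $Z$ into $m$ layers of $\delta$ rows, and choose a layer $Y$ with $\Sigma(Y)\le\Sigma(Z)/m$. Apply Lemma 3.4 on $Y$ to $h=f^+-f^-$. Let $f=f^+$ above $Y$, let $f=f^-$ below $Y$, and let $f=f^-+\lfloor\varphi h\rfloor$ on $Y$. On all of $Z$, the integer $f(p)$ lies between $f^-(p)$ and $f^+(p)$.

Rounding changes the roughness of a window by at most $2^k$. So (2.1), (3.1) and Lemma 3.4 give
$$\sum_{S\subseteq Y}w_R(S)\,\theta_S(f)\le Cw_{\max}\Sigma(Y)\le Cw_{\max}\Sigma(Z)/m.\tag{3.5}$$

Every other window lies in a child with whose labeling $f$ agrees on it, and the same holds for every pixel outside $Z$. For $p\in Z$, unimodality gives
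$$c(p,f(p))\le c(p,f^+(p))+c(p,f^-(p)).$$
Since $\pi_\delta$ is also unimodal, (3.3) gives
$$\rho_R(p,f(p))\le2^q\Big(\rho_R(p,\sigma(p))+\sum_\pm\pi_\delta(f^\pm(p)-\sigma(p))\Big).$$

The toll pays for the terms $\rho_R(p,\sigma(p))$. Inside $Z$, both children use the weights $(2^q+1)w_R$, and the part $2^qw_R$ pays for everything else except (3.5). The unused part is at least $w_{\min}\Sigma(Z)/K$. By (3.2), it pays for (3.5) once $m\ge CKA^{92}$, and we fix such an $m$. The last claim follows by induction from the leaves. ■

### 3.2 The analysis

Fix an optimal labeling $f^*$. Broken windows and links now refer to $f^*$. We must show that some choice of strips and sketches has value close to $Q(f^*)$.

For a random strip, the first three terms of Lemma 2.2 cost an $O(\delta/H)$ fraction of the objective, and by (2.2) we can afford this at every level. The last term may cost a fraction of order $\gamma$ at a single level. However, the charges to any one link form a geometric series over the levels. We record this in a potential.

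Let $\xi(R,g)$ be the maximum, over descending chains of non-leaf subproblems starting at $R$, of the sum of $g/H(R')$ over the members $R'$ with $g\le\gamma H(R')$. For a leaf, let $\xi=0$. By (2.2), $\xi\le6\gamma$. Put
$$G(R)=M\sum w_R(S)\,\xi(R,g),$$
where the sum is over the links $(S,S')$ in $R$, and $g$ is the length of the link.

**Lemma 3.6** *There is a constant $C_1$ such that $\Phi(R)=F_R(f^*)+C_1G(R)$ has the following property. Every non-leaf subproblem has an admissible strip $Z$ and a sketch $\sigma$ with*
$$\mathrm{toll}(Z,\sigma)+\Phi(R^+)+\Phi(R^-)\le(1+C\delta/H)\,\Phi(R).$$

**Proof:** Choose an admissible strip $Z$ uniformly at random, and let $\sigma$ be the sketch given by Lemma 2.2 for $f^*$. Let $F_Z$ be the part of $F_R(f^*)$ that comes from pixels and windows inside $Z$. The children count that part at most $2A$ times, apart from the new pull, and they count everything else once. Bounding the toll by (3.3), we get
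$$\mathrm{toll}(Z,\sigma)+F_{R^+}(f^*)+F_{R^-}(f^*)\le F_R(f^*)+CF_Z+Cw_{\max}\sum_{p\in Z}\pi_\delta(f^*(p)-\sigma(p)).$$
By Lemma 2.2, (3.1) and (3.2), the right side is at most
$$F_R(f^*)+CF_Z+Cw_{\max}\big(\delta E(f^*,Z_0)+Mg(f^*,Z_0)\big).\tag{3.6}$$

By Fact 2.1(c), a pixel or window lies in $Z$ with probability at most $4m\delta/H$. A window or link lies in $Z_0$ with probability at most $4/H$. Let
$$G_0=\frac MH\sum w_R(S)\,g,$$
summed over the links in $R$ of length $g\le\gamma H$. Then the expectation of (3.6) is at most $(1+C\delta/H)F_R(f^*)+C_1G_0$ for some constant $C_1$. This defines $C_1$.

Now consider a link $(S,S')$ in $R$. If $S\not\subseteq Z$, the link lies in at most one child, with the same weight. Its value of $\xi$ there is no larger, and is smaller by at least $g/H$ if $g\le\gamma H$. If $S\subseteq Z$, the link contributes at most $12A\gamma Mw_R(S)$ to the two children together. A broken window is the first window of at most two links, and it has $\theta_S(f^*)\ge M/K$. Also, each link contributes at least as much to $G(R)$ as to $G_0$. Hence
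$$G(R^+)+G(R^-)\le G(R)-G_0+CF_Z.$$
Multiply this by $C_1$, take expectations, and add it to the previous bound. The terms in $G_0$ cancel. The inequality of the lemma thus holds in expectation, and so it holds for some strip. ■

**Theorem 3.7** *Fix $k,q,K$. Given an instance on the $n\times n$ grid with unimodal assignment costs, and $0<\epsilon\le1$, the algorithm finds a labeling with*
$$Q(f)\le(1+\epsilon)\,Q(f^*)+\epsilon n^2\Psi(1).$$
*Its running time is $(nl)^{O(1/\epsilon)}$ times a polynomial in the input length.*

**Proof:** Let $\kappa(R)$ be the maximum of $\sum\delta/H$ over descending chains of non-leaf subproblems starting at $R$. At a leaf, $V(R)\le F_R(f^*)\le\Phi(R)$. By Lemma 3.6 and induction, $V(R)\le e^{C\kappa(R)}\Phi(R)$ for every subproblem.

At the root, (2.2) gives $\kappa(P)\le C\gamma$, and we have $G(P)\le12\gamma KQ(f^*)$. So Theorem 3.5 gives
$$Q(f)\le V(P)\le(1+C\gamma)\,Q(f^*).$$
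Take $\gamma$ to be a small constant multiple of $\epsilon$. Finally, subtracting the amount $n^2\Psi(1)$ that we added to the cost of every labeling gives the stated bound. The running time follows from Lemma 3.1. ■

**Corollary 3.8** *Let $a_p,z_p\in\{0,\dots,W\}$ and $\lambda,M\in\{1,\dots,W\}$. Consider minimizing $\sum_pa_p(f(p)-z_p)^2$ plus the weak plate cost (1.1) over all real-valued $f:P\to[0,W]$. For $0<\epsilon\le1$, a $(1+\epsilon)$-approximation can be found in time $(nW/\epsilon)^{O(1/\epsilon)}$.*

**Proof:** Restrict the labels to multiples of $1/s$. Rounding an optimal solution changes each term by $O(W^2/s)$. After the labels are scaled to integers, $\Psi(1)\le W/s^2$. With $s=\lceil Cn^2W^2/\epsilon\rceil$, Theorem 3.7 therefore gives cost at most $(1+\epsilon/2)\mathrm{OPT}+\epsilon/2$. This suffices if $\mathrm{OPT}\ge1$.

If $\mathrm{OPT}<1\le M$, then no term of an optimal solution is truncated. In that case a minimizer of the untruncated objective is optimal. Finding one is a convex quadratic program, which can be solved exactly in polynomial time [18]. We compute both solutions and return the cheaper. ■

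## 4 Hardness for general assignment costs

At order one, a convex penalty can be minimized exactly whatever the assignment costs [13]. At order two, surfaces can cross while it remains expensive to switch from one to the other. This lets them carry arbitrary constraints.

**Theorem 4.1** *Fix $\epsilon>0$. Consider the weak plate cost (1.1) with $\lambda=1$, $l\le n^2$, arbitrary assignment costs, and either $M\ge n^2$ or no truncation at all. It is NP-hard to find a labeling with $Q(f)\le n^{1-\epsilon}(Q(f^*)+n^2)$.*

**Proof:** We reduce from the following problem. We are given a $b\times b$ array of variables with domain $\{1,\dots,d\}$, where $b,d\ge2$, and a set of allowed pairs for every two adjacent variables. We must decide whether all constraints can be satisfied.

This problem is NP-hard by the standard grid tiling reduction from $b$-clique (see [8]). The values are ordered pairs of vertices. Horizontal neighbors must agree in the first vertex, and vertical neighbors in the second. The two vertices must be equal on the diagonal and adjacent off it.

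*The instance.* Take an integer $a\ge d^2$, and put $B=100da$ and $n=(2b-1)B$. Divide each axis into intervals of length $B$, alternately *plateaus* and *ramps*, beginning with a plateau. On a ramp, define
$$s(x)=\sum_{z=1}^x\min\{z,a,B-z\}\qquad(1\le x\le B).$$
This function rises to $\Lambda=a(B-a)\ge99da^2$. Its second differences are at most 1 in absolute value, and its slope on $[a,B-a]$ is $a$. Let $l=d\Lambda$.

Each product of two plateaus represents a variable, and carries the constant *sheets* $i\Lambda$ for $1\le i\le d$. The square between two adjacent variables carries a sheet $i\Lambda+(j-i)s(x)$ for each allowed pair $(i,j)$, where $x$ runs along the ramp. In these squares a label costs 0 if it lies on a sheet, and $n^3$ otherwise. In a product of two ramps all labels cost 0.

*A solution gives a cheap labeling.* Follow the corresponding sheets. In the products of two ramps, interpolate bilinearly with weights $s(x)/\Lambda$ and $s(y)/\Lambda$, and round down. As $a^2\le\Lambda$, all second differences are $O(d)$. So $Q(f^*)=O(d^2n^2)$.

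*A cheap labeling gives a solution.* Let $\tau=a/(10d^2)$, and suppose $Q(f)<B\tau^2$. Then all assignment costs are zero. Fewer than $B$ rows contain a horizontal second difference larger than $\tau$ in absolute value. Choose a row without one in each plateau of rows, and choose columns in the same way. The labels at the intersections assign values to the variables. We check the constraints along a chosen row; columns are symmetric.

Consider a stretch of $d^2+1$ consecutive pixels within a plateau or a ramp. Two of them lie on the same sheet. The slopes of $f$ in the stretch differ by at most $d^2\tau=a/10$. Hence they are all within $a/10$ of the mean slope of that sheet between the two pixels. It follows that every slope along the row has absolute value at most $da\le\Lambda/50$. So $f$ is constant on each plateau.

Let its values before and after some ramp be $i\Lambda$ and $j\Lambda$. For $x\le2a$, a sheet $(i',j')$ is within $2da^2\le\Lambda/49$ of $i'\Lambda$. Since the steps of $f$ are small, every sheet that it uses there has $i'=i$. Likewise, every sheet used for $x\ge B-2a$ has $j'=j$.

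On $[a,B-a]$ all sheets have slopes that are multiples of $a$. Comparing overlapping stretches, we see that all slopes of $f$ there are within $a/10$ of a single multiple $\mu a$. The sheet repeated in the first stretch is $(i,i+\mu)$, so this pair is allowed. Computing $f(B-a)-f(a)$ from the endpoints and from the slopes gives
$$|j-i-\mu|\,\Lambda\le2\Lambda/49+\Lambda/10+da^2<\Lambda.$$
Thus $j=i+\mu$, and the constraint holds.

Finally, the ratio of $B\tau^2$ to $d^2n^2$ is $\Omega(n/(b^3d^8))$. Taking $a$ to be a sufficiently large polynomial in $b$ and $d$ makes the gap exceed $n^{1-\epsilon}$. ■
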